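\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Hq}{\mathbb H}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Rank probabilities for real random $N\times N\times 3$ tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that for every odd $N\ge 3$ a real random Gaussian $N\times N\times 3$ tensor has real rank $(3N+1)/2$ with probability 1. For even $N\ge 4$ its rank is almost surely $3N/2$ or $3N/2+1$, and the first value has positive probability. The proof attaches to the tensor a family of matrix pencils of about half the size and finds in it one whose generalized eigenvalues are all real, using the Borsuk--Ulam theorem when $N$ is odd. We also show that for $N=4$ both ranks 6 and 7 have positive probability. Whether the larger rank has positive probability for even $N\ge 6$ is left open.
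\end{abstract}

\noindent
Keywords: {\it tensors, typical rank, random matrices, matrix pencils, commuting matrices}

\vskip.2cm
\noindent
AMS classification codes: 15A69, 15A22, 14P10, 60B20

\section{Introduction}

A real $m\times n\times p$ tensor $\T$ may be given by its slices, the $m\times n$ matrices $T_1,\ldots,T_p$. Its (real) rank is the least $r$ for which
\begin{equation}\label{CP}
T_\alpha=\sum_{i=1}^r c_{i\alpha}\,a_ib_i^t\qquad(\alpha=1,\ldots,p)
\end{equation}
with $a_i\in\R^m$, $b_i\in\R^n$ and $c_i\in\R^p$. We take the entries of $\T$ to be independent standard Gaussians, and call a rank typical if it has positive probability. The smallest typical rank is the generic rank over $\mathbb C$, and the largest is at most twice that \cite{BT}.

For two slices the distribution of the rank is known. Ten Berge and Kiers \cite{tBK} found the typical ranks $N$ and $N+1$ for the format $N\times N\times 2$. Bergqvist and Forrester \cite{BF} computed the probability of rank $N$ to be $\Gamma((N+1)/2)^N/G(N+1)$, with $G$ the Barnes function. It decays like $(e/4)^{N^2/4}$ up to a power of $N$, since rank $N$ requires all generalized eigenvalues of the slices to be real. One would like to know whether the generic complex rank remains improbable when there are more slices.

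Much of the later work concerns formats with one long side, $p\ge(m-1)(n-1)+1$, where the rank is governed by the rank one matrices in the span of the slices; see Miyazaki, Sumi and Sakata \cite{MSS} and Breiding, Eggleston and Rosana \cite{BER}. Buczy\'nski and Micha{\l}ek \cite{BM} have recently shown that the maximal rank of real $N\times N\times N$ tensors is asymptotic to the generic rank. Neither line of work determines the typical ranks of the next square format, $N\times N\times 3$. Its generic complex rank is $\lceil 3N/2\rceil$, by Strassen \cite{St}. Over $\R$ the case $N=3$ has the single typical rank 5 \cite{tBS}, but already $N=5$ is listed as unknown in \cite{BER}. The best general upper bounds that we have found in the literature are those for the maximal rank, namely $2N$, and $2N-1$ for $N$ odd \cite{AS,SMS}.

Here we determine the rank probabilities of $N\times N\times 3$ tensors for all odd $N\ge3$. In contrast to the case of two slices, the generic complex rank has probability 1. For even $N\ge4$ we show that it is almost surely exceeded by at most one, and for $N=4$ that it is exceeded with positive probability. We do not compute the two probabilities for even $N$, nor decide whether both are positive for even $N\ge6$.

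\section{Probabilities for typical ranks of $N\times N\times 3$ tensors}

The rank is unchanged by invertible linear substitutions in each of the three factors. Since $T_1$ is almost surely invertible, we may replace $\T$ by $(I,A,B)$, where
\begin{equation}
A=T_1^{-1}T_2,\qquad B=T_1^{-1}T_3 .
\end{equation}
A property of Lebesgue almost every pair $(A,B)$ then holds with probability 1. Throughout we write $C=AB-BA$. The lower bound that we need is due to Strassen \cite{St}.

\begin{theorem}\label{Str}
For all real $N\times N$ matrices $A$ and $B$, the tensor $(I,A,B)$ has rank at least $N+\frac12\rank C$.
\end{theorem}

Let $N\ge2$. If $A$ is diagonal with distinct entries and $B$ is the cyclic shift, then $C$ has characteristic polynomial $z^N-\gamma$ with $\gamma\ne0$. Hence for almost every pair $C$ has $N$ distinct nonzero complex eigenvalues, and the rank is at least $\lceil 3N/2\rceil$.

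Our main result is the following.

\begin{theorem}\label{main}
Let $N\ge3$, and let $P_{N,r}$ be the probability that a real $N\times N\times 3$ tensor with independent standard Gaussian entries has rank $r$. For $N$ odd
\begin{equation}\label{odd}
P_{N,(3N+1)/2}=1,
\end{equation}
while for $N$ even
\begin{equation}\label{even}
P_{N,3N/2}+P_{N,3N/2+1}=1,\qquad P_{N,3N/2}>0 .
\end{equation}
The two equalities hold for every distribution of the tensor that has a density.
\end{theorem}

The method is to obtain the slices by compressing larger commuting matrices, a description of rank which underlies \cite{St}; see also Koiran \cite{Ko}. We construct commuting matrices whose eigenvalues, apart from some that are free, are those of a pencil of size about $N/2$. We then choose this pencil so as to have prescribed real eigenvalues. That step resembles pole placement in control theory, where real solutions were obtained from odd degrees by Brockett and Byrnes \cite{BB}.

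Let $\mathcal S_r$ be the set of real $N\times N\times3$ tensors of rank at most $r$. It is semialgebraic. We use two standard facts about semialgebraic sets \cite{BCR}. First, $\overline{\mathcal S}_r\setminus\mathcal S_r$ has smaller dimension than $\mathcal S_r$, and so has measure zero. It therefore suffices to place tensors in the Euclidean closure $\overline{\mathcal S}_r$. Second, if a semialgebraic set of dimension at most $M+d$ is projected to $\R^M$, then almost all fibres have dimension at most $d$.

Call a pair of subspaces $E\subseteq F\subseteq\R^N$ an \emph{admissible flag} for $(A,B)$ if
\begin{equation}\label{adm}
CE\subseteq F .
\end{equation}
Its \emph{corner pencil} is the map $E\to\R^N/F$ induced by $xA+yB$. In a basis adapted to the flag, $A$ and $B$ are $3\times3$ block matrices. Condition (\ref{adm}) then reads $C_{31}=0$, and the corner pencil is $xA_{31}+yB_{31}$.

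\begin{lemma}\label{corner}
Let $N=2k+j$ with $k\ge1$, $j\ge0$, and let $E\subseteq F$ be an admissible flag with $\dim E=k$ and $\dim F=k+j$. If the determinant of the corner pencil is a nonzero product of $k$ pairwise nonproportional real linear forms, then $(I,A,B)\in\overline{\mathcal S}_{3k+2j}$.
\end{lemma}

\begin{proof}
Replacing $A,B$ by independent linear combinations multiplies $C$ by a nonzero scalar. We may thus assume that $B$ induces an isomorphism $E\to\R^N/F$. With $M=\{u\in F:Bu\in F\}$ we then have $F=E\oplus M$ and $\R^N=E\oplus M\oplus BE$. Choose bases of $E$ and $M$, and use the image under $B$ of the former as a basis of $BE$. This gives
\begin{equation}
B=\begin{pmatrix}0&B_{12}&B_{13}\\0&B_{22}&B_{23}\\I&0&B_{33}\end{pmatrix}.
\end{equation}
The hypotheses now say that $A_{31}$ has $k$ distinct real eigenvalues and that
\begin{equation}\label{ric}
A_{33}=A_{11}+B_{33}A_{31}.
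\end{equation}

Split $\R^{3k+2j}$ into five blocks of sizes $k,j,k,j,k$, and put
\begin{equation}
Y=\begin{pmatrix}0&0&0&0&0\\0&0&0&0&0\\I&0&0&0&0\\0&I&0&0&0\\0&0&I&0&0\end{pmatrix},\qquad
X=\begin{pmatrix}X_0&0&0&0&0\\G_0&H_0&0&0&0\\X_1&L_0&X_0&0&0\\G_1&H_1&G_0&H_0&0\\X_2&L_1&X_1&L_0&X_0\end{pmatrix}.
\end{equation}
These matrices commute for every choice of the blocks of $X$. With
\begin{equation}
U=\begin{pmatrix}0&0&I\\0&I&0\\I&0&0\\0&B_{22}&0\\0&B_{12}&0\end{pmatrix},\qquad
V=\begin{pmatrix}B_{13}&0&0&0&I\\B_{23}&0&0&I&0\\B_{33}&0&I&0&0\end{pmatrix},
\end{equation}
multiplication gives $VYU=I$, $VU=B$ and
\begin{equation}
VXU=\begin{pmatrix}
X_1&L_1+L_0B_{22}+X_0B_{12}&X_2+B_{13}X_0\\
G_0&H_1+H_0B_{22}&G_1+B_{23}X_0\\
X_0&L_0&X_1+B_{33}X_0\end{pmatrix}.
\end{equation}
Take for $H_0$ a real diagonal matrix with distinct entries, none of them an eigenvalue of $A_{31}$. Set $X_1=A_{11}$, $G_0=A_{21}$, $X_0=A_{31}$ and $L_0=A_{32}$. Then choose $L_1,H_1,X_2,G_1$ to match $A_{12},A_{22},A_{13},A_{23}$. The remaining block equals $A_{33}$ by (\ref{ric}). Thus
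\begin{equation}\label{comp}
(I,A,B)=(VYU,\,VXU,\,VU).
\end{equation}

The matrix $X$ has exactly $k+j$ distinct eigenvalues, all real. The nilpotent matrix $Y$ preserves each generalized eigenspace of $X$, and $\dim\ker Y=k+j$. So on each of these spaces $Y$ is a single Jordan block, and $X$, which commutes with it, is a real polynomial in $Y$. Add small distinct real numbers to the diagonal of each Jordan block, and apply the same polynomials. This produces matrices $X',Y'$ arbitrarily close to $X,Y$ which are simultaneously diagonalizable over $\R$. The tensor $(Y',X',I)$ has rank at most $3k+2j$, and hence so does $(VY'U,VX'U,VU)$. The claim follows from (\ref{comp}).
\end{proof}

To use the lemma we must keep away from degenerate corner pencils. For $N\ge3$ write
\begin{equation}\label{kk}
N=k+1+k',\qquad k=\lfloor (N-1)/2\rfloor ,
\end{equation}
so that $k'=k$ for $N$ odd and $k'=k+1$ for $N$ even. A flag with $\dim E=k$ and $\dim F=k+1$ has a $k'\times k$ corner pencil. For $N$ odd we call this pencil \emph{degenerate} if its determinant vanishes identically. For $N$ even we call it degenerate if its $k+1$ maximal minors, which are binary forms of degree $k$, are linearly dependent. Neither condition depends on the bases. Put $\delta=k+1$ for $N$ odd and $\delta=1$ for $N$ even.

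\begin{lemma}\label{count}
For almost every $(A,B)$, the admissible flags with $\dim E=k$, $\dim F=k+1$ and degenerate corner pencil form a set of dimension at most $N-1-\delta$.
\end{lemma}

\begin{proof}
We first check that the degenerate pencils have codimension at least $\delta$ among all $k'\times k$ pencils. For $N$ even they form a proper algebraic subset, since the bidiagonal pencil with entries $x$ and $y$ has the minors $x^iy^{k-i}$. For $N$ odd the statement is due to Waterhouse \cite{Wa}, and can be seen as follows. By Kronecker's normal form, both matrices of a degenerate pencil map some subspace of dimension $i\ge1$ into one subspace of dimension $i-1$. Allowing for the choice of the two subspaces, the codimension is at least
\[
2i(k-i+1)-i(k-i)-(i-1)(k-i+1)=k+1 .
\]

Now fix a flag. We claim that the pairs $(A,B)$ for which it is admissible with degenerate corner pencil have codimension at least $kk'+\delta$. In blocks of sizes $k,1,k'$, the equation $C_{31}=0$ is
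\begin{equation}\label{lin}
A_{31}B_{11}-B_{31}A_{11}+A_{33}B_{31}-B_{33}A_{31}=B_{32}A_{21}-A_{32}B_{21}.
\end{equation}
Let $a$ and $b$ be the dimensions of the common left kernel and the common right kernel of $A_{31}$ and $B_{31}$. For a fixed corner pencil, the left side of (\ref{lin}) is linear in $(A_{11},B_{11},A_{33},B_{33})$. Its image consists of the $k'\times k$ matrices $Z$ with $u^tZw=0$ for all $u$ in the left and $w$ in the right kernel. Hence it has rank $kk'-ab$. For the corner pencils with $ab=0$ this proves the claim.

Suppose $a,b\ge1$, and let $e=k'-k\in\{0,1\}$. The pencils with these kernel dimensions have codimension at least
\begin{align*}
&2kk'-a(k'-a)-b(k-b)-2(k'-a)(k-b)\\
&\qquad=(a+b)k+eb+(a-b)(a-b-e)\ \ge\ (a+b)k .
\end{align*}
For each of them, solvability of (\ref{lin}) imposes at least one nontrivial equation $u^t(B_{32}A_{21}-A_{32}B_{21})w=0$ on the four blocks on the right. The total codimension is therefore at least
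\[
(a+b)k+1+(kk'-ab)\ \ge\ kk'+k+1\ \ge\ kk'+\delta,
\]
where we used $1\le b\le k$. This proves the claim.

The manifold of flags has dimension $kk'+N-1$. So the triples consisting of $A$, $B$ and an admissible flag with degenerate corner pencil form a semialgebraic set of dimension at most $2N^2+N-1-\delta$. Projecting to $(A,B)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $k$ be as in (\ref{kk}). Fix a pair $(A,B)$ which satisfies the conclusion of Lemma \ref{count} and for which $C$ has distinct eigenvalues. Almost every pair qualifies. For $v\in\R^N\setminus\{0\}$ consider the Krylov spaces
\begin{equation}
E_v=\spn(v,Cv,\ldots,C^{k-1}v),\qquad F_v=\spn(v,Cv,\ldots,C^kv).
\end{equation}
They always form an admissible flag. Call the line $\R v$ \emph{exceptional} if either $\dim F_v\le k$, or $\dim F_v=k+1$ and the corner pencil is degenerate.

In the first case $v$ lies in a $C$-invariant subspace of dimension at most $k$. There are only finitely many of these, so such lines form a set of dimension at most $k-1$. If instead $\dim F_v=k+1$, the flag determines the line, because
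\[
\R v=\{u: u,Cu,\ldots,C^{k-1}u\in E_v\}.
\]
Indeed, if $u=f(C)v$ with $1\le\deg f<k$, then $C^{k-\deg f}u\notin E_v$. By Lemma \ref{count}, the exceptional lines thus form a semialgebraic subset of $\R P^{N-1}$ of dimension at most $k-1$ for $N$ odd, and at most $N-2$ for $N$ even.

Let $\mathcal B_k$ be the $(k+1)$-dimensional space of real binary forms of degree $k$, and let
\begin{equation}
q(x,y)=(x+y)(x+2y)\cdots(x+ky).
\end{equation}

Suppose that $N=2k+1$. Define $D_v\in\mathcal B_k$ as the $N\times N$ determinant
\begin{equation}
D_v=\det\big(v,\ Cv,\ \ldots,\ C^kv,\ (xA+yB)v,\ \ldots,\ (xA+yB)C^{k-1}v\big).
\end{equation}
If $\R v$ is not exceptional, $D_v$ is a nonzero multiple of the determinant of the corner pencil, and in particular $D_v\neq0$. The $k$-planes of $\R P^{2k}$ through a given point have codimension $k$ among all $k$-planes, while the exceptional set has dimension at most $k-1$. Hence some subspace $\Lambda\subset\R^N$ of dimension $k+1$ contains no exceptional line.

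Since $N$ is odd, $D_{-v}=-D_v$. So $v\mapsto D_v$ induces a continuous odd map from the unit sphere $S^k$ of $\Lambda$ to $\mathcal B_k/\R q\cong\R^k$. By the Borsuk--Ulam theorem, every such map has a zero. At this zero $D_v$ is a nonzero multiple of $q$. Lemma \ref{corner} with $j=1$ gives $(I,A,B)\in\overline{\mathcal S}_{3k+2}$. As $3k+2=(3N+1)/2$, this and Theorem \ref{Str} prove (\ref{odd}).

Suppose next that $N=2k+2$, and take any line $\R v$ which is not exceptional. Append a vector $w\in\R^N/F_v$ as an extra column to the $(k+1)\times k$ corner pencil and take the determinant. The maximal minors are independent, so this defines a linear isomorphism $\R^N/F_v\to\mathcal B_k$. Let $w$ be the vector sent to $q$. The flag $E_v\subset F_v+\R w$ is admissible, and the determinant of its corner pencil is a nonzero multiple of $q$. Lemma \ref{corner} with $j=2$ gives $(I,A,B)\in\overline{\mathcal S}_{3k+4}$. As $3k+4=3N/2+1$, this and Theorem \ref{Str} prove the equality in (\ref{even}). So far we have only used that null sets have probability zero.

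Finally let $N=2s$, let $\Delta=\mathrm{diag}(1,\ldots,s)$, and consider
\[
A=\begin{pmatrix}0&I\\ \Delta&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&0\\I&0\end{pmatrix},\qquad
C=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
\]
For pairs near this one, let $E=F$ be the real invariant subspace of the commutator belonging to the eigenvalues with positive real part. It has dimension $s$ and varies continuously. The corner pencil is then close to $x\Delta+yI$, so its determinant has $s$ pairwise nonproportional real factors. By Lemma \ref{corner} with $j=0$, the set $\overline{\mathcal S}_{3s}$ has nonempty interior. Together with Theorem \ref{Str} this gives $P_{N,3N/2}>0$.
\end{proof}

\section{Two typical ranks for $N=4$}

The second term in (\ref{even}) cannot in general be dropped. To see this we use the quaternions, which also give rise to plural typical ranks in the long formats of \cite{MSS}. We work with the block matrix form of Strassen's commutator; see Ottaviani \cite{Ot}.

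\begin{theorem}\label{four}
The $4\times4\times3$ tensor $\mathcal Q$ whose slices are the left multiplications by the three imaginary units of the quaternions is not a limit of real tensors of rank at most 6. Consequently $0<P_{4,6}<1$ and $P_{4,7}=1-P_{4,6}$.
\end{theorem}

\begin{proof}
For $c\in\R^3$ let $[c]$ be the skew-symmetric matrix of $x\mapsto c\times x$, and let $e_1,e_2,e_3$ be the standard basis. To a $4\times4\times3$ tensor associate the $12\times12$ matrix
\begin{equation}
K=\sum_{\alpha=1}^3[e_\alpha]\otimes T_\alpha .
\end{equation}
When $K$ is invertible, define a bilinear map $\Phi$ on $\R^3\otimes\R^4$, with values in the $3\times3$ matrices, by
\begin{equation}
\Phi(c\otimes b,\,c'\otimes a)=([c]\otimes b^t)\,K^{-1}\,([c']\otimes a).
\end{equation}
For $\eta\in\R^4$ put $\iota(\eta)=\sum_\alpha e_\alpha\otimes T_\alpha\eta$ and $\iota'(\eta)=\sum_\alpha e_\alpha\otimes T_\alpha^t\eta$. Since $\sum_\alpha[e_\alpha]\otimes T_\alpha\eta=K(I\otimes\eta)$, and similarly on the left, we have
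\begin{equation}\label{iota}
\Phi(c\otimes b,\iota(\eta))=\langle b,\eta\rangle[c],\qquad
\Phi(\iota'(\eta),c\otimes a)=\langle\eta,a\rangle[c].
\end{equation}

Suppose that $K$ is invertible and $T_\alpha=\sum_{i=1}^6\lambda_ic_{i\alpha}a_ib_i^t$ with unit vectors $a_i,b_i,c_i$. Then $K$ is the sum of the six matrices $K_i=\lambda_i[c_i]\otimes a_ib_i^t$, each of rank at most 2. So all $\lambda_i$ are nonzero. Factor each $K_i$ through $\R^2$, to obtain $K=LR$ with $L$ and $R$ square. From $RK^{-1}L=I$ we get $K_iK^{-1}K_j=\delta_{ij}K_i$, that is,
\begin{equation}\label{diag}
\Phi(c_i\otimes b_i,\,c_j\otimes a_j)=\delta_{ij}\lambda_i^{-1}[c_i].
\end{equation}
Let $W=\spn(c_i\otimes a_i)$ and $W'=\spn(c_i\otimes b_i)$. From (\ref{diag}) and the definitions we obtain three properties.
\begin{itemize}
\item[(a)] $\Phi(c_i\otimes b_i,c_j\otimes a_j)=0$ for $i\ne j$.
\item[(b)] $W$ and $W'$ have dimension 6. The first contains $\iota(\R^4)$ and all $c_i\otimes a_i$, and the second contains $\iota'(\R^4)$ and all $c_i\otimes b_i$.
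\item[(c)] On $W'\times W$ the values of $\Phi$ are skew-symmetric, say $\Phi=[\varphi]$ with $\varphi$ taking values in $\R^3$. For $\xi\in\R^3$, the determinant $\chi(\xi)$ of the bilinear form $\langle\varphi,\xi\rangle$ in orthonormal bases of $W'$ and $W$ equals $\kappa\prod_i\langle c_i,\xi\rangle$ for some constant $\kappa$.
\end{itemize}

We now compute $\Phi$ for $\mathcal Q$. Identify $\R^4$ with the quaternions $\Hq$ and $\R^3$ with the imaginary quaternions, so that $T_\alpha\eta=e_\alpha\eta$. Then $K$ is symmetric and acts on $\Hq^3$ by $(Ku)_\alpha=\sum_{\beta,\gamma}\epsilon_{\alpha\beta\gamma}e_\beta u_\gamma$. It follows that
\[
(K^2u)_\alpha=3u_\alpha+\sum_\beta e_\beta e_\alpha u_\beta=2u_\alpha+(Ku)_\alpha .
\]
Thus $K$ is invertible with $K^{-1}=(K-I)/2$. Writing $b\bar a=w+v$ with $w=\langle b,a\rangle$ real and $v$ imaginary, we find
\begin{equation}\label{PhiQ}
\Phi(c\otimes b,\,c'\otimes a)=\tfrac12[c]\,([v]-wI)\,[c'],\qquad w^2+|v|^2=|a|^2|b|^2 .
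\end{equation}

Assume that a sequence of real tensors of rank at most 6 tends to $\mathcal Q$. Their matrices $K$ are eventually invertible, and their maps $\Phi$ converge to (\ref{PhiQ}). Along a subsequence the unit vectors $a_i,b_i,c_i$ and the orthonormal bases of $W,W'$ converge too. The constants $\kappa$ then converge, because $\chi$ converges and $\prod_i\langle c_i,\xi\rangle$ tends to a nonzero polynomial. So (a), (b) and (c) hold for $\mathcal Q$ and the limiting vectors and spaces, possibly with $\kappa=0$. We show that this is impossible.

Let $i\ne j$ and $b_i\bar a_j=w+v$. By (a), $x^t([v]-wI)y=0$ for all $x\perp c_i$ and $y\perp c_j$. Taking $x=y\ne0$ orthogonal to both gives $w=0$. If $c_i\ne\pm c_j$, the products $x\times y$ span $\R^3$, so that also $v=0$, contrary to (\ref{PhiQ}). Hence all $c_i$ equal one unit vector $c$ up to sign, and
\begin{equation}\label{six}
\chi(\xi)=\pm\kappa\,\langle c,\xi\rangle^6 .
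\end{equation}

Next we determine $W$ and $W'$. Let $f,g,c$ be a positively oriented orthonormal basis of $\R^3$. Since $\iota(\eta)=f\otimes f\eta+g\otimes g\eta+c\otimes c\eta$, every element of $W$ is congruent modulo $\iota(\Hq)$ to some $u=f\otimes a+c\otimes a'\in W$. Write $b_1\bar a=w+v$ and $x=x_1f+x_2g+x_3c$. Then (\ref{PhiQ}) gives
\begin{equation}\label{quad}
2\,x^t\,\Phi(c\otimes b_1,u)\,x=x_2\langle v,x\rangle-wx_1x_3+\langle b_1,a'\rangle(x_1^2+x_2^2).
\end{equation}
By (c) this quadratic form vanishes. Comparing coefficients gives $\langle b_1,a'\rangle=0$, $w=0$ and $v=0$, and so $a=0$. Therefore
\[
W=\iota(\Hq)\oplus(c\otimes\Pi)
\]
for a real 2-plane $\Pi\subset\Hq$. For $\mathcal Q$ we have $\iota'=-\iota$ and $\Phi(u',u)^t=\Phi(u,u')$, so in the same way $W'=\iota'(\Hq)\oplus(c\otimes\Pi')$ for a 2-plane $\Pi'$. For $a\in\Pi$ and $b\in\Pi'$, the skew-symmetry of $\Phi(c\otimes b,c\otimes a)$ forces $\langle b,a\rangle=0$. Thus $\Pi'=\Pi^\perp$, and the identity $[c][v][c]=-\langle c,v\rangle[c]$ gives
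\begin{equation}\label{last}
\Phi(c\otimes b,c\otimes a)=-\tfrac12\langle b,ca\rangle[c].
\end{equation}

Let $\xi$ be a unit vector with $\ell=\langle c,\xi\rangle\ne0$. By (\ref{iota}) and (\ref{last}), the value of $\langle\varphi,\xi\rangle$ at the pair $(\iota'(\eta)+c\otimes b,\ \iota(\eta')+c\otimes a)$ is
\[
\langle\eta,\xi\eta'\rangle+\ell\langle\eta,a\rangle+\ell\langle b,\eta'\rangle-\tfrac12\ell\langle b,ca\rangle .
\]
Left multiplication by $\xi$ has as its inverse left multiplication by $-\xi$. The Schur complement of the first term is therefore the form
\[
(b,a)\mapsto\tfrac12\ell\,\langle b,\rho a\rangle,\qquad\rho=2\ell\xi-c,
\]
on $\Pi^\perp\times\Pi$. It follows that $\chi(\xi)=0$ if and only if $\rho\Pi\cap\Pi\ne\{0\}$. Every imaginary unit vector $\rho\ne-c$ arises in this way, from $\xi=(\rho+c)/|\rho+c|$.

The plane $\Pi$ has an orthonormal basis $a,na$ with $n$ an imaginary unit vector. If $\rho=\pm n$ then $\rho\Pi=\Pi$, while if $\rho\perp n$ then $\rho\Pi=\Pi^\perp$. In both cases we can choose $\rho\ne-c$. So $\chi$ takes both zero and nonzero values on the set $\langle c,\xi\rangle\ne0$. This contradicts (\ref{six}), whatever the value of $\kappa$.

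Hence all real tensors in some neighbourhood of $\mathcal Q$ have rank at least 7. The statement on probabilities now follows from (\ref{even}).
\end{proof}

For small $N$, Theorems \ref{main} and \ref{four} give the following typical ranks. Whether a number in parentheses is typical is undecided.
\[
\begin{array}{c|ccccccccc}
N&3&4&5&6&7&8&9&10&11\\ \hline
\text{ranks}&5&6,\,7&8&9,\,(10)&11&12,\,(13)&14&15,\,(16)&17
\end{array}
\]
They also give a statement about all tensors of these formats.

\begin{corollary}
For $N\ge3$, every real $N\times N\times3$ tensor is a limit of real tensors of rank at most $\lfloor 3N/2\rfloor+1$. For $N$ odd and for $N=4$ this number cannot be lowered.
\end{corollary}

The first assertion holds because a set of full measure is dense. If a smaller number sufficed, the rank would almost surely be at most that number, contrary to (\ref{odd}) or to Theorem \ref{four}.

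\end{document}
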